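# The Logarithmic Cost of Many Negatives in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In contrastive learning with $k$ negatives, each sample says which of $k+1$ items is closest to an anchor, and the learner must embed all $n$ items in $\mathbb R^d$. For Euclidean distance and constant error, Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev placed the sample complexity between $\Omega(nd)$ and $O(nd\log(k+1))$. We show that the logarithm cannot be removed. For every $d\ge2$, every error $\epsilon$ below an absolute constant, and sufficiently large $k$ and then $n$, the sample complexity is $\Theta(\frac{nd}{\epsilon}\log\frac k\epsilon)$ in the realizable case and $\Theta(\frac{nd}{\epsilon^2}\log k)$ in the agnostic case. A predictor that need not be an embedding avoids the dependence on $k$ in the realizable case, so shattering arguments cannot give this result. Our main tool is a rigidity theorem: on a suitable distribution, constant accuracy determines most of an embedding to any prescribed precision.

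## 1 Introduction

Contrastive methods learn a representation from samples that compare an anchor with one positive and many negative examples. Alon et al. (2024) studied this task in the PAC model. They proved that with one negative, $\Theta(nd)$ samples are necessary and sufficient to learn a Euclidean embedding of $n$ items in dimension $d\le n$ to constant error.

With $k$ negatives, their upper bound grows by a factor of $\log(k+1)$ and their lower bound stays the same. The factor comes from a general theorem on multiclass learning, so it could be an artifact of the analysis. They also report seeing it in their experiments. This raises the question:

> *Does learning an embedding require more samples when each sample has more negatives?*

We show that it does, and that the cause is the requirement to output an embedding.

### 1.1 Our Results

We use the model of Alon et al., in which the learner's output belongs to the hypothesis class. Here the output is a map into Euclidean $\mathbb R^d$.

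**Table 1.** Sample complexity with $k$ negatives. All hidden constants are absolute. Theorem 3.1 gives the parameter ranges.

| Setting | Previous lower bound | New lower bound, Thm. 3.1 | Upper bound |
|---|---|---|---|
| Realizable | $\Omega(\frac{nd}\epsilon)$ | $\Omega\big(\frac{nd}\epsilon\min(\log\frac k\epsilon,\frac{\log n}{1+\epsilon d})\big)$ | $O\big(\frac{nd}\epsilon\min(\log\frac k\epsilon,\log n)\big)$, Thm. 2.3 |
| Agnostic | $\Omega(\frac{nd}{\epsilon^2})$ | $\Omega\big(\frac{nd}{\epsilon^2}\min(\log k,\frac{\log n}d)\big)$ | $O\big(\frac{nd}{\epsilon^2}\log(k+1)\big)$, Thm. 2.3 |
| Realizable, any predictor | $\Omega(\frac{nd}\epsilon)$ | | $O(\frac{nd}\epsilon\log\frac1\epsilon)$, Prop. 5.1 |

**Theorem 1.1 (Many negatives (informal), full statement: Theorem 3.1).** *Let $\epsilon$ be below an absolute constant, let $d\ge2$, let $k$ be large in terms of $d$, and let $n\ge(k/\epsilon)^d$. The sample complexity is $\Theta(\frac{nd}\epsilon\log\frac k\epsilon)$ in the realizable case and $\Theta(\frac{nd}{\epsilon^2}\log k)$ in the agnostic case.*

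In any fixed dimension, the bounds match for all $k\le n/2$.

**Theorem 1.2 (Constant dimension (informal), full statement: Theorem 3.1).** *For fixed $d\ge2$ and all $1\le k\le n/2$, the sample complexity is $\Theta(\frac n\epsilon\log\min(\frac k\epsilon,n))$ in the realizable case and $\Theta(\frac n{\epsilon^2}\log(k+1))$ in the agnostic case.*

This improves the known lower bound even for triplets, where it shows that a factor of $\log\min(1/\epsilon,n)$ is necessary. Both results rest on the following geometric statement.

**Theorem 1.3 (Robust rigidity (informal), full statement: Theorem 3.2).** *Take any finite set in $\mathbb R^d$, $d\geq 2$, and any precision. After adding auxiliary points, there is a realizable distribution of tuples with the following property. Every embedding in $\mathbb R^d$ with error $\gamma$ places a $1-O(\gamma)$ fraction of the set within that precision of its true position, up to a similarity. The constant in $O(\gamma)$ depends on neither the dimension nor the precision.*

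**Outline of the techniques.** We hide each of $n/4$ items at a vertex of a product of $d/2$ regular $K$-gons. A sample about a hidden item lists some corners of one polygon at which the item does not lie. The center of the product is consistent with all such samples, but further samples require the item to be far from the center. An embedding must therefore commit to a corner of every polygon, and each wrong corner causes errors. The true corners carry $\Omega(nd\log K)$ bits, while a sample reveals only $O(\epsilon)$ bits.

The difficulty is that the learner also positions the items that define the polygons. It may violate an $\epsilon$ fraction of the constraints, and moving one side of a polygon by about $K^{-2}$ would destroy the argument. We address this in two steps.

First, we prove the rigidity theorem. Any $d+1$ linear forms on the learner's $\mathbb R^d$ are dependent, and tuples with many negatives determine the signs in this dependence. This lets us test inequalities between *sums* of coordinates, and then run a linearity test. Second, we express every side of a polygon as the bisector of a random point and its mirror image. A small set of misplaced points then cannot affect any side much.

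### 1.2 Other Previous Work

The closest work is Alon et al. (2024). Arvanitakis, Chatziafratis, Luo and Makarychev (2026) closed the gap that it left for well-separated triplets. Arvanitakis, Chatziafratis and Luo (2026) showed that accuracy can collapse when the dimension is too small by a constant factor. Neither result concerns multiple negatives. Lei et al. (2023) give generalization upper bounds for surrogate losses with logarithmic dependence on $k$.

Restricting the output to the hypothesis class is known to increase sample complexity for some classes. Daniely and Shalev-Shwartz (2014) show this for multiclass learning, and Bousquet et al. (2020) relate the factor $\log(1/\epsilon)$ to Helly-type parameters. The idea of forbidding the one hypothesis that would be safe against all targets comes from these works. Our contribution is to enforce it within the class of all embeddings in $\mathbb R^d$.

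Kleindessner and von Luxburg (2014) and Arias-Castro (2017) show that distance comparisons determine a dense configuration approximately, up to similarity. They assume that all the given comparisons are satisfied, whereas we must tolerate a constant fraction of violations. We use the self-correction argument of Blum, Luby and Rubinfeld (1993), in the approximate form introduced by Gemmell et al. (1991). Deriving additive relations from orderings is a classical theme of measurement theory (Luce and Tukey, 1964). Proposition 5.1 adapts the bagging approach to robust learning of Montasser (2026) and Hanneke and Shaeiri (2026).

## 2 Preliminaries

Let $V$ be a set of $n$ items. A *tuple* $(x,y^+,Z^-)$ consists of an anchor $x$, a positive $y$ and a set $Z$ of negatives, all distinct. An embedding $g\colon V\to\mathbb R^d$ *satisfies* the tuple if
$$\|g(x)-g(y)\|<\|g(x)-g(z)\|\quad\text{for all }z\in Z,$$
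and *violates* it otherwise. Norms are Euclidean unless indicated. A small generic perturbation removes all ties between distances and keeps satisfied tuples satisfied.

For a distribution $\mathcal D$ on tuples, $\operatorname{err}_{\mathcal D}(g)$ is the probability of a violation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and constants in $O_d(\cdot)$ depend only on $d$.

**Definition 2.1 (Contrastive learning with $k$ negatives).** A learner receives independent samples from an unknown distribution $\mathcal D$ on tuples with $k$ negatives, and outputs $g\colon V\to\mathbb R^d$. It succeeds if $\operatorname{err}_{\mathcal D}(g)\le\min_f\operatorname{err}_{\mathcal D}(f)+\epsilon$, where $f$ ranges over embeddings in $\mathbb R^d$. The *agnostic* sample complexity $S_k^a(\epsilon)$ is the least number of samples with which some learner succeeds with probability at least $3/4$ for every $\mathcal D$. The *realizable* sample complexity $S_k(\epsilon)$ is defined likewise, over those $\mathcal D$ for which the minimum is zero.

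**Definition 2.2 (Test).** In our constructions every item has a *true position* in $\mathbb R^d$, denoted by the same letter as the item. Different items may share a position. A *test* is a distribution on tuples that the true positions satisfy. Its *width* is the largest number of negatives in one of its tuples. A tuple with no negatives is always satisfied.

The following baseline is the upper bound of Alon et al. with explicit dependence on $\epsilon$. Appendix A gives the standard derivation.

**Theorem 2.3 (Upper bounds).** *For $2\le d\le n$ and $\epsilon\le 1/2$,*
$$S_k(\epsilon)=O\Big(\frac{nd}\epsilon\log\min\Big(\frac k\epsilon,n\Big)\Big),\qquad S_k^a(\epsilon)=O\Big(\frac{nd}{\epsilon^2}\log(k+1)\Big).$$

We also use a standard form of Fano's inequality.

**Lemma 2.4.** *Let $K\ge16$, and suppose that $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le\kappa$ for all $\theta\in[K]^M$. Suppose that an algorithm, given $m$ samples from any $\mathcal D_\theta$, outputs with probability at least $3/4$ a vector that agrees with $\theta$ in at least $M/2$ coordinates. Then $m\kappa\ge\frac3{16}M\ln K-\ln2$.*

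*Proof.* Choose $\theta$ uniformly. If the samples come from $\mathcal D_0$ instead, the success probability is at most $2^MK^{-M/2}\le K^{-M/4}$. The divergence between the two experiments is at most $m\kappa$. By data processing applied to the success event, it is at least $\frac34\ln K^{M/4}-\ln2$. ∎

## 3 Contrastive Learning with $k$ Negatives in $\ell_2$-Norm

**Theorem 3.1 (Lower bounds).** *There is an absolute constant $\epsilon_0>0$, and for each $d\ge2$ a number $B_d$, such that the following holds for $n\ge B_d$, $1\le k\le n/2$ and $0<\epsilon\le\epsilon_0$.*

- *If $k/\epsilon\ge B_d$, then $S_k(\epsilon)=\Omega\big(\frac{nd}\epsilon\min(\log\frac k\epsilon,\frac{\log n}{1+\epsilon d})\big)$.*
- *If $k\ge B_d$, then $S_k^a(\epsilon)=\Omega\big(\frac{nd}{\epsilon^2}\min(\log k,\frac{\log n}d)\big)$.*

Together with Theorem 2.3, this gives Theorem 1.1. It also gives Theorem 1.2, since for fixed $d$ the cases $k/\epsilon<B_d$ and $k<B_d$ are covered by the respective lower bounds of Alon et al.

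The proof uses the next theorem, which we prove in Section 4. A *similarity* is an isometry composed with a positive scaling.

**Theorem 3.2 (Robust rigidity).** *There is an absolute constant $C_0$, and for each $d\ge2$ a number $A_d$, with the following property. Let $\mu$ be a probability measure on a finite set $\Lambda$ of items in $[-3,3]^d$, and let $N\ge A_d$ be an integer. After adding at most $A_d(N^2+N|\Lambda|)$ items, there is a test $\mathcal R$ of width at most $A_d$ such that for every embedding $g$ in $\mathbb R^d$, some similarity $\sigma$ satisfies*
$$\mu\{y:\|\sigma(g(y))-y\|>A_d/N\}\le C_0\operatorname{err}_{\mathcal R}(g).$$

We now construct the hard instance. Let $h=\lfloor d/2\rfloor$ and $h'=\lceil d/2\rceil$. The construction has integer parameters $1\le t\le h'$ and $K\ge16$, chosen later so that
$$K^{12\lceil h'/t\rceil}\le n.\tag{1}$$
Put $\eta=1/(20dK^2)$ and $\zeta=\eta/(40d)$.

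**Hidden items.** Split the coordinates into $h$ *blocks* of size two and, if $d$ is odd, a last block of size one. Write $q_j$ for block $j$ of a vector $q$, and let $u(i)=(\cos\frac{2\pi i}K,\sin\frac{2\pi i}K)$.

Let $H$ be a set of $\lfloor n/4\rfloor$ items. Given $\theta\in[K]^{H\times[h]}$, the true position of $x\in H$ has $x_j=u(\theta_{x,j})$ for $j\le h$. If $d$ is odd, its last coordinate is $1$. Thus $\|x\|=\sqrt{h'}$. No other true position will depend on $\theta$.

**Cuts.** We use two families of affine functions, which we call *cuts*.

- The *walls* of block $j\le h$ are $\langle q_j,u(i+\frac12)\rangle-\cos\frac\pi K-\eta$, for $i\in[K]$. The walls of a block of size one are $\pm q_j-1-\eta$.
- The *corner cuts* of block $j\le h$ are $c_{j,i}(q)=\langle q_j,u(i)\rangle-1+10/K^2$, for $i\in[K]$.

Every cut has the form $c(q)=\langle q,v\rangle-\tau$, where $v$ is a unit vector supported on its block and $0.96\le\tau\le1.01$.

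**Lemma 3.3.**

1. *Every $x\in H$ has $c(x)\le-\eta$ for all walls $c$, and $c_{j,i}(x)\le-\eta$ whenever $i\ne\theta_{x,j}$.*
2. *Suppose $c(q)\le\eta$ for all walls $c$, and $\|q\|\ge\sqrt{h'}-2\eta$. Then for every $j\le h$ there is an $i$ with $c_{j,i}(q)\ge\eta$.*

*Proof.* The first part follows from the definitions and $\cos\frac{2\pi}K\le1-19/K^2$.

For the second, every direction in the plane is within angle $\pi/K$ of a wall normal. So the walls give $\|q_j\|\le1+3\eta$ in every block. Hence in every block
$$\|q_j\|^2\ge h'-4\eta\sqrt{h'}-(h'-1)(1+7\eta)\ge1-11h'\eta\ge1-K^{-2}.$$
For $j\le h$, some $u(i)$ is within angle $\pi/K$ of $q_j$. Since $\cos\frac\pi K\ge1-5/K^2$, we get $\langle q_j,u(i)\rangle\ge1-6/K^2$. ∎

**Landmarks.** Divide the blocks into $t$ nonempty groups of at most $\lceil h'/t\rceil$ blocks. For each group, create a *landmark* item at every point of $\zeta\mathbb Z^d\cap[-3,3]^d$ supported on that group. Let $\mu$ choose a uniform group and then a uniform landmark of that group.

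A landmark $y$ is *$j$-central* if its group contains block $j$ and $\|y_j\|_\infty\le1/8$. This event has $\mu$-probability at least $1/(24^2t)$. Let $\mu_j$ be $\mu$ conditioned on it.

Let $c(q)=\langle q,v\rangle-\tau$ be a cut of block $j$, and let $y$ be $j$-central. The mirror image of $y$ in the hyperplane $c=0$ is
$$z^*=y+2av,\qquad a=\tau-\langle y,v\rangle\in[0.5,1.2].$$
It lies in $[-3,3]^d$ and differs from $y$ only in block $j$. Rounding that block gives a landmark $z(y,c)$ of the same group, within $\zeta$ of $z^*$. Reflection is an isometry, so the map $y\mapsto z(y,c)$ is at most $9$-to-one. Consequently, for every set $E$ of landmarks and every cut $c$ of block $j$,
$$\Pr_{y\sim\mu_j}[\,y\in E\text{ or }z(y,c)\in E\,]=O(t\,\mu(E)).\tag{2}$$

**Lemma 3.4.** *Let $y'$ and $z'$ be points within $\zeta$ of $y$ and $z(y,c)$, respectively. If $\|q\|\le2\sqrt d$ and $|c(q)|\ge\eta$, then $\|q-y'\|^2-\|q-z'\|^2$ has the sign of $c(q)$.*

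*Proof.* We have $\|q-y\|^2-\|q-z^*\|^2=4a\,c(q)$, which has absolute value at least $2\eta$. Both distances are at most $5\sqrt d$. Moving $y$ and $z^*$ by at most $2\zeta$ each changes the expression by at most $44\sqrt d\,\zeta<2\eta$. ∎

**The base test.** Add an item $o$ at the origin, and items $r_1,r_2\in[-3,3]^d$ with norms $\sqrt{h'}-\eta$ and $\sqrt{h'}+\eta$. Apply Theorem 3.2 with $N=\lceil A_d/\zeta\rceil$ to the average of $\mu$ and the uniform measure on $\{o,r_1,r_2\}$. This gives a test $\mathcal R$.

Let $\mathcal P'$ do each of the following with probability $1/3$.

1. Run $\mathcal R$.
2. Choose $x\in H$ uniformly, and output one of the two *norm triplets* $(o,r_1^+,x^-)$ and $(o,x^+,r_2^-)$ at random.
3. Choose $x\in H$ uniformly and $y\sim\mu$, and output the *wall tuple* $(x,y^+,Z^-)$. Here $Z$ consists of $z(y,c)$ for all walls $c$ of all blocks $j$ such that $y$ is $j$-central.

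This distribution does not depend on $\theta$. By Lemmas 3.3 and 3.4, the true positions satisfy its tuples for every $\theta$. Its width is at most $A_d+dK$.

Let $\omega=\lceil(A_d+dK)/k\rceil$. Split the negatives of each tuple into $\omega$ possibly empty parts of size at most $k$, and keep a random part. The resulting test $\mathcal P$ has width at most $k$, and $\operatorname{err}_{\mathcal P'}(g)\le\omega\operatorname{err}_{\mathcal P}(g)$.

We have used $O_d(K^{6\lceil h'/t\rceil})$ items outside $H$. By (1) this is $O_d(\sqrt n)$, which is at most $n/4$ when $B_d$ is large. At least $n/2\ge k$ items remain. Place them far from all the others, and use them to pad every tuple in this section to exactly $k$ negatives, by a fixed rule. Padding does not change the error of the true positions and cannot decrease the error of any embedding. We omit it from the notation.

The next lemma says that an embedding which does well on $\mathcal P$ must commit to a corner in most blocks.

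**Lemma 3.5 (Decoding).** *There is an absolute constant $C_1\ge1$ and a map $g\mapsto\hat\theta\in[K]^{H\times[h]}$, not depending on $\theta$, such that for uniform $(x,j)\in H\times[h]$ and $y\sim\mu_j$,*
$$\Pr\big[g\text{ satisfies }\big(x,y^+,z(y,c_{j,\hat\theta_{x,j}})^-\big)\big]\le C_1t\omega\operatorname{err}_{\mathcal P}(g).$$

*Proof.* Let $\gamma=\operatorname{err}_{\mathcal P'}(g)$. It suffices to bound the probability by $O(t\gamma)$, so we may assume that $t\gamma$ is below a small absolute constant.

Compose $g$ with the similarity from Theorem 3.2, which does not change the satisfied tuples. Call an item $y\notin H$ *accurate* if $\|g(y)-y\|\le\zeta$. Then $o,r_1,r_2$ are accurate, and the inaccurate landmarks have $\mu$-measure $O(\gamma)$. By (2), for every cut $c$ of any block $j$,
$$\Pr_{y\sim\mu_j}[\,y\text{ and }z(y,c)\text{ are accurate}\,]\ge1-O(t\gamma)\ge\tfrac12.\tag{3}$$

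For all but an $O(\gamma)$ fraction of $x\in H$, both norm triplets are satisfied. For these $x$,
$$\big|\,\|g(x)\|-\sqrt{h'}\,\big|\le\eta+3\zeta\le2\eta.$$
Suppose such an $x$ has $c(g(x))\ge\eta$ for some wall $c$. By (3) and Lemma 3.4, its wall tuple is violated with probability at least $1/(2\cdot24^2t)$. So this happens for only an $O(t\gamma)$ fraction of $H$.

For each remaining $x$ and each $j\le h$, Lemma 3.3 gives an index $\hat\theta_{x,j}$ with $c_{j,\hat\theta_{x,j}}(g(x))\ge\eta$. By (3) and Lemma 3.4, the corresponding triplet is violated with probability $1-O(t\gamma)$. For all other $x$, set $\hat\theta_{x,j}=1$. ∎

*Proof of Theorem 3.1.* A *corner sample* is generated as follows. Choose $(x,j)\in H\times[h]$ uniformly. Then independently choose $y\sim\mu_j$ and a set $T\subseteq[K]$, whose law is specified below. Output
$$\big(x,\ y^+,\ \{z(y,c_{j,i}):i\in T\}^-\big).$$
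The true positions satisfy this tuple whenever $\theta_{x,j}\notin T$.

Let $\mathcal D_\theta$ output a corner sample with probability $w\le1/2$, and a sample from $\mathcal P$ otherwise. For an embedding $g$, let $\beta$ be the fraction of coordinates in which its decoding $\hat\theta$ differs from $\theta$. In each case we show that success implies $\beta\le1/2$, and apply Lemma 2.4 with $M=|H|h=\Omega(nd)$. Throughout, $\epsilon_0$ is sufficiently small and $B_d$ is sufficiently large.

**Lower bound for the realizable case.** Set
$$t=\min\Big(h',\Big\lfloor\frac1{16C_1\epsilon}\Big\rfloor\Big),\qquad K=\Big\lfloor\min\Big(\sqrt{k/\epsilon},\ n^{1/(12\lceil h'/t\rceil)}\Big)\Big\rfloor.$$
Then $t\ge1$, $K\ge16$, condition (1) holds, and $\lceil h'/t\rceil=O(1+\epsilon d)$. Moreover,
$$C_1t\omega\epsilon\le C_1t\epsilon+C_1d(A_d+dK)\frac\epsilon k\le\frac1{16}+O_d\big(\sqrt{\epsilon/k}\big)\le\frac18.\tag{4}$$

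Let $s=\min(k,\lfloor K/2\rfloor)$ and $w=8\epsilon K/s$. Then $w\le\max(8\sqrt{\epsilon/k},24\epsilon)\le1/2$. Let $T$ be a uniform $s$-subset of $[K]\setminus\{\theta_{x,j}\}$. This makes $\mathcal D_\theta$ realizable.

Suppose $\operatorname{err}_{\mathcal D_\theta}(g)\le\epsilon$. Then $\operatorname{err}_{\mathcal P}(g)\le2\epsilon$, and by (4) the probability in Lemma 3.5 is at most $1/4$. So with probability at least $\beta-1/4$ over $(x,j,y)$, we have $\hat\theta_{x,j}\ne\theta_{x,j}$ and the triplet of that lemma is violated. For any such $(x,j,y)$, the set $T$ contains $\hat\theta_{x,j}$ with probability at least $s/K$, and then the corner sample is violated. Therefore
$$\epsilon\ge w\Big(\beta-\frac14\Big)\frac sK=8\epsilon\Big(\beta-\frac14\Big),$$
which gives $\beta\le3/8$.

Define $\mathcal D_0$ in the same way, with $T$ a uniform $s$-subset of all of $[K]$. By convexity and data processing,
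$$\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le w\ln\frac K{K-s}\le\frac{2ws}K=16\epsilon.$$
Lemma 2.4 gives $S_k(\epsilon)=\Omega(nd\log K/\epsilon)$, which is the first claim.

**Lower bound for the agnostic case.** Set $t=1$ and $K=\lfloor\min(\sqrt k,n^{1/(12h')})\rfloor$. Then $16\le K\le k$, condition (1) holds, and $\omega=1$.

Let $w=1/(2C_1)$ and $\alpha=2\epsilon/w\le1/4$. Put each $i\in[K]$ in $T$ independently, with probability $\frac12-\alpha$ if $i=\theta_{x,j}$ and probability $\frac12$ otherwise. The true positions have error at most $w(\frac12-\alpha)$.

For any $g$ we have $\Pr[\hat\theta_{x,j}\in T]=\frac12-\alpha+\alpha\beta$. By Lemma 3.5,
$$\operatorname{err}_{\mathcal D_\theta}(g)\ge(1-w)\operatorname{err}_{\mathcal P}(g)+w\Big(\frac12-\alpha+\alpha\beta-C_1\operatorname{err}_{\mathcal P}(g)\Big)\ge w\Big(\frac12-\alpha\Big)+2\epsilon\beta.$$
So success implies $\beta\le1/2$.

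Let $\mathcal D_0$ use a uniformly random subset $T$ of $[K]$. Then $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le4w\alpha^2=32C_1\epsilon^2$. Lemma 2.4 gives $S_k^a(\epsilon)=\Omega(nd\log K/\epsilon^2)$, which is the second claim. ∎

## 4 Robust Rigidity

We prove Theorem 3.2 in three steps. We first test a single linear inequality, then test that one coordinate is correct, and finally combine the coordinates.

**Probes.** For each nonzero linear form $\lambda=\langle v,\cdot\rangle$ that we use, add two *probe* items $a_\lambda$ and $b_\lambda$, at $-Rv$ and $Rv$. Probes appear only as anchors. We choose $R$ last. It is so large that for all non-probe items $p,q$ with $\lambda(p)<\lambda(q)$, the true positions satisfy
$$(a_\lambda,p^+,q^-)\quad\text{and}\quad(b_\lambda,q^+,p^-).$$
We call these two triplets the *$\lambda$-comparison* $p<q$.

Given an embedding $g$, define the affine function
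$$\hat\lambda(z)=\|z-g(a_\lambda)\|^2-\|z-g(b_\lambda)\|^2\qquad(z\in\mathbb R^d),$$
and write $\hat\lambda[p]=\hat\lambda(g(p))$. If $g$ satisfies the $\lambda$-comparison $p<q$, then $\hat\lambda[p]<\hat\lambda[q]$.

**Lemma 4.1 (Testing an inequality).** *Let $\ell\ne0$ be a linear form and let $1\le r\le20$. Let $p_1,\dots,p_r,q_1,\dots,q_r$ be non-probe items, not necessarily distinct, with $\sum_i\ell(p_i)<\sum_i\ell(q_i)$. After adding $O_d(1)$ items, there is a test of width $O_d(1)$ such that every embedding $g$ in $\mathbb R^d$ with error below $1/1500$ satisfies*
$$\sum_i\hat\ell[p_i]<\sum_i\hat\ell[q_i].$$

*Proof.* **Auxiliary forms.** Choose linear coordinates $\xi_1,\dots,\xi_d$ with $\ell=\xi_1+\xi_2$. If $d=2$, let $W=\{0\}=\mathbb R^0$. If $d\ge3$, fix a finite set $W\subset\mathbb R^{d-2}$, depending only on $d$, with two properties:

- Any $d-2$ of its points are linearly independent.
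- Every closed halfspace with $0$ on its boundary contains at least $|W|/3$ of its points.

A large Gaussian sample has both properties with positive probability, by the uniform law of large numbers for halfspaces.

For $w\in W$, let $\lambda_w=\xi_1+\langle w,(\xi_3,\dots,\xi_d)\rangle$. Let $\mathcal L$ consist of $\ell$, $\xi_2$ and all the $\lambda_w$. Give $\ell$ and $\xi_2$ weight $1/3$ each, and give each $\lambda_w$ weight $1/(3|W|)$.

**Auxiliary items.** Let $\kappa=\frac1{4r}\sum_i(\ell(q_i)-\ell(p_i))>0$. Add items $P_i,Q_i$ in the plane $\xi_3=\dots=\xi_d=0$ such that, with indices modulo $r$,
$$\begin{aligned}\ell(P_i)&=\ell(p_i)+\kappa,&\xi_1(Q_i)&=\xi_1(P_i)+\kappa,\\ \ell(Q_i)&=\ell(q_i)-\kappa,&\xi_2(Q_i)&=\xi_2(P_{i+1})+\kappa.\end{aligned}$$
These equations reduce to $\xi_2(P_{i+1})-\xi_2(P_i)=\ell(q_i)-\ell(p_i)-4\kappa$. They are solvable because the right sides sum to zero.

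For every $i$, assign the following true comparisons to the forms in $\mathcal L$:

- to $\ell$, the comparisons $p_i<P_i$ and $Q_i<q_i$;
- to $\xi_2$, the comparison $P_{i+1}<Q_i$;
- to each $\lambda_w$, the comparison $P_i<Q_i$.

Next add a grid of items $X=\{1,\dots,m\}^d$ in the coordinates $\xi$. The kernels of the forms in $\mathcal L$ divide $\mathbb R^d$ into finitely many open cones. Fix an integer vector $v$ in each cone. At most $\|v\|_1m^{d-1}$ lines parallel to $v$ meet $X$, so any larger subset of $X$ has two points on one such line. Thus, for a suitable $m=O_d(1)$:

$(*)$ Every $X'\subseteq X$ with $|X'|\ge2^{-|W|-1}|X|$ contains, for each cone, two points whose difference lies in that cone.

**The test.** For $\lambda\in\mathcal L$ and $x\in X$, the *check* $(\lambda,x)$ consists of the comparisons assigned to $\lambda$ and the two tuples
$$\big(a_\lambda,x^+,\{x'\in X:\lambda(x')>\lambda(x)\}^-\big),\qquad\big(b_\lambda,x^+,\{x'\in X:\lambda(x')<\lambda(x)\}^-\big).$$
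A check has at most $4r+2\le82$ tuples, and it *passes* if all of them are satisfied. The test picks $\lambda$ by weight, picks $x$ uniformly, and outputs a uniform tuple of the check.

**Finding a basis that passes.** Suppose the error is below $1/1500$. Then a random check fails with probability below $1/18$. So for more than half of the $x\in X$, the forms whose checks fail have total weight below $1/9$.

By the pigeonhole principle, there are sets $X'\subseteq X$ and $W'\subseteq W$ with $|X'|\ge2^{-|W|-1}|X|$ and $|W'|>\frac23|W|$ such that the check $(\lambda,x)$ passes for all $x\in X'$ and all $\lambda\in\{\ell,\xi_2\}\cup\{\lambda_w:w\in W'\}$. For these forms,
$$x,x'\in X'\ \text{ and }\ \lambda(x)<\lambda(x')\quad\Longrightarrow\quad\hat\lambda[x]<\hat\lambda[x'].\tag{5}$$

The halfspace property gives $0\in\operatorname{conv}W'$. By Carathéodory's theorem, $0$ is a convex combination, with positive coefficients, of affinely independent points of $W'$. By the linear independence property there are exactly $d-1$ of them. The same combination of their forms $\lambda_w$ equals $\xi_1$.

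These $d-1$ forms and $\xi_2$ therefore give a basis $\ell_1,\dots,\ell_d$, and $\ell_0:=\ell$ is a combination of this basis with all coefficients positive. It follows that $(\ell_0,\dots,\ell_d)$ attains every sign vector in $\{+,-\}^{d+1}$ except $\pm(-,+,\dots,+)$.

**Using the dimension of the embedding.** The $d+1$ functions $\hat\ell_j$ are affine on $\mathbb R^d$. So $\sum_{j=0}^d\rho_j\hat\ell_j$ is constant for some $\rho\ne0$. We claim that $\rho$ has no zero entry and has sign vector $\pm(-,+,\dots,+)$.

Otherwise, there is an attained sign vector $s$ with $s_j\rho_j\ge0$ for all $j$. Indeed, if $\rho$ has no zero entry, take its own signs. If it has a zero entry, two choices of $s$ differ in just that entry, and they cannot both be exceptional.

By $(*)$ there are $x,x'\in X'$ such that $\ell_j(x'-x)$ has sign $s_j$ for all $j$. By (5), we get $\sum_j\rho_j(\hat\ell_j[x']-\hat\ell_j[x])>0$. This contradicts the choice of $\rho$ and proves the claim.

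Hence $\hat\ell$ is a positive combination of $\hat\ell_1,\dots,\hat\ell_d$ plus a constant. For each $j\ge1$, summing the comparisons assigned to $\ell_j$ gives $\sum_i\hat\ell_j[P_i]<\sum_i\hat\ell_j[Q_i]$. Combining these inequalities with the comparisons assigned to $\ell$,
$$\sum_i\hat\ell[p_i]<\sum_i\hat\ell[P_i]<\sum_i\hat\ell[Q_i]<\sum_i\hat\ell[q_i].\qquad∎$$

**Lemma 4.2 (Testing a coordinate).** *Let $\ell\ne0$ be a linear form and $N\ge2$ an integer. Let $\nu$ be a probability measure on a finite set $\Lambda$ of non-probe items on which $|\ell|<1/2$. After adding $O_d(N^2+N|\Lambda|)$ items, there is a test of width $O_d(1)$ with the following property. If an embedding $g$ in $\mathbb R^d$ has error $\gamma$, then some affine function $\tilde\ell$ on $\mathbb R^d$ satisfies*
$$\nu\{y:|\tilde\ell(g(y))-\ell(y)|>20/N\}=O(\gamma).$$

*Proof.* Add items $m_u$ with $\ell(m_u)=u/N-1/2$, for $u\in\{0,1,\dots,N\}\cup\{\frac1{10}\}$. Define
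$$\phi(u)=\hat\ell[m_u]-\hat\ell[m_0],\qquad\Delta=\phi(\tfrac1{10}),\qquad L=\phi(N).$$
For $u,s\in\{0,\dots,N-1\}$, let
$$D(u,s)=\begin{cases}\phi(u+s)-\phi(u)&\text{if }u+s<N,\\ \phi(u+s-N)+L-\phi(u)&\text{otherwise.}\end{cases}$$
For $y\in\Lambda$, let $s_y=\lfloor N(\ell(y)+\frac12)\rfloor$. For independent uniform $u,s$ and $y\sim\nu$, consider the conditions
$$\begin{aligned}&\text{(I)}&&|D(u,s)-\phi(s)|<\Delta,\\&\text{(II)}&&D(u,1)>9\Delta,\\&\text{(III)}&&|\hat\ell[y]-\hat\ell[m_0]-D(u,s_y)|<11\Delta.\end{aligned}$$

If $\hat\ell[\cdot]$ is replaced by $\ell(\cdot)$, then $D(u,s)=s/N$ and $\Delta=1/(10N)$, so all three conditions hold. Each condition consists of one or two inequalities involving at most $15$ differences of values, counted with multiplicity. So Lemma 4.1 applies to each inequality.

The test picks a condition, its random parameters and one of its inequalities, and runs the test of Lemma 4.1. All these tests share the probes of $\ell$. Each condition then fails with probability $O(\gamma)$. We may assume that (I) and (II) each fail with probability below $1/8$, since otherwise $\gamma=\Omega(1)$ and the lemma is trivial. In particular, $\Delta>0$.

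Regard $e(u)=\phi(u)-Lu/N$ as a function on $\mathbb Z_N$. Then $D(u,s)=e(u+s)-e(u)+Ls/N$, and (I) says that $|e(u+s)-e(u)-e(s)|<\Delta$.

Fix $s$. For independent uniform $u,v$, with probability above $3/4$ condition (I) holds at both $(u+s,v)$ and $(u,v+s)$. In that case $e(u+s)-e(u)$ and $e(v+s)-e(v)$ differ by less than $2\Delta$. Fixing a suitable $v$ gives a number $\psi(s)$ such that
$$|e(u+s)-e(u)-\psi(s)|<2\Delta\quad\text{for more than }3/4\text{ of all }u.\tag{6}$$

For each $s$, some $u$ satisfies the inequality in (6) at all three of $(u,s)$, $(u+s,s)$ and $(u,2s)$. Therefore $|\psi(2s)-2\psi(s)|<6\Delta$. Applying this at an $s$ that maximizes $|\psi|$ gives $\max|\psi|<6\Delta$. So for every $s$,
$$|D(u,s)-Ls/N|<8\Delta\quad\text{for more than }3/4\text{ of all }u.\tag{7}$$
Some $u$ satisfies both (II) and (7) with $s=1$, and hence $L/N>\Delta$.

For all $y$ outside a set of measure $O(\gamma)$, condition (III) holds for at least half of all $u$. For these $y$, (7) gives
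$$|\hat\ell[y]-\hat\ell[m_0]-Ls_y/N|<19\Delta<19L/N.$$
The function $\tilde\ell=(\hat\ell-\hat\ell[m_0])/L-\frac12$ has the required property. ∎

*Proof of Theorem 3.2.* Fix the following two sets, depending only on $d$. Generic choices have the stated properties.

- $\mathcal M$ is a set of $4d$ linear forms, any $d$ of which are independent. They are scaled to have absolute value below $1/2$ on $[-3,3]^d$.
- $Y$ is a set of $2^{4d+1}d^2$ unit vectors. Any $d^2$ of them affinely span $\mathbb R^d$, and no nonzero quadratic form vanishes on $d^2$ of them.

Add items at $0$, at the points of $Y$, and at the points $y^*=(1+1/N)y$ for $y\in Y$. Let $\nu$ be the equal mixture of four measures: $\mu$, the point mass at the item $0$, and the uniform measures on $Y$ and on $\{y^*:y\in Y\}$.

With probability $1/2$, the test $\mathcal R$ runs Lemma 4.2 for $\nu$ and a uniform $\ell\in\mathcal M$. Otherwise it outputs $(0,y^+,(z^*)^-)$ for independent uniform $y,z\in Y$. The bounds on the width and the number of items follow from Lemma 4.2.

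Let $\gamma=\operatorname{err}_{\mathcal R}(g)$. By the choice of $C_0$ and $A_d$, we may assume that $\gamma$ is below a small absolute constant and that $N$ is large in terms of $d$.

Say that $\ell$ *reads* $y$ if $|\tilde\ell(g(y))-\ell(y)|\le20/N$. Call $y$ *readable* if at least $3d$ forms in $\mathcal M$ read it. By Lemma 4.2 and Markov's inequality, the unreadable items have $\nu$-measure $O(\gamma)$.

**An affine map.** At least half of $Y$ is readable. So some $d^2$ points of $Y$ are read by the same set $J\subseteq\mathcal M$, with $|J|\ge3d$. Choose an affine basis $y_0,\dots,y_d$ among these points, and distinct forms $\ell_1,\dots,\ell_d\in J$.

Define an affine map $\Psi\colon\mathbb R^d\to\mathbb R^d$ by $\ell_i\circ\Psi=\tilde\ell_i$, and write $\bar y=\Psi(g(y))$. Then $\bar y_j=y_j+O_d(1/N)$. The constants here and below are uniform because $Y$ and $\mathcal M$ are fixed finite sets. For large $N$ the points $\bar y_j$ form an affine basis, so $\Psi$ is invertible.

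For each $\ell\in J$, the affine function $\tilde\ell\circ\Psi^{-1}-\ell$ is $O_d(1/N)$ at every $\bar y_j$. So all its coefficients are $O_d(1/N)$. A readable item $y$ is read by at least $2d$ forms $\ell\in J$, and each of them satisfies
$$|\ell(\bar y)-\ell(y)|=O_d\big((1+\|\bar y\|)/N\big).$$
Any $d$ of these forms are independent, so the same bound holds for $\|\bar y-y\|$. Since $\|y\|\le3\sqrt d$ and $N$ is large,
$$\|\bar y-y\|=O_d(1/N)\quad\text{for every readable }y.\tag{8}$$

**A similarity.** Since $\Psi$ is invertible, there is a positive definite matrix $G$ of trace $d$ such that $\sigma=G^{1/2}\circ\Psi$ is a similarity. The squared distances $\|g(p)-g(q)\|^2$ are then a fixed positive multiple of $(\bar p-\bar q)^\top G(\bar p-\bar q)$. The entries of $G$ are at most $d$ in absolute value.

As $\gamma$ is small, the item $0$ is readable. Moreover, for at least half of the pairs $(y,z)\in Y^2$, the items $y,z,y^*,z^*$ are readable and $g$ satisfies both $(0,y^+,(z^*)^-)$ and $(0,z^+,(y^*)^-)$. By (8), each such pair has
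$$y^\top Gy-z^\top Gz=O_d(1/N).$$

Fix a $z$ that forms such a pair with at least half of $Y$. The quadratic form with matrix $G-(z^\top Gz)I$ is $O_d(1/N)$ on at least $d^2$ points of $Y$. By the choice of $Y$, all entries of this matrix are $O_d(1/N)$. Taking traces gives $z^\top Gz=1+O_d(1/N)$, so $G=I+O_d(1/N)$.

With (8), we obtain $\|\sigma(g(y))-y\|=O_d(1/N)$ for every readable $y$. The unreadable items have $\mu$-measure $O(\gamma)$, which completes the proof. ∎

## 5 Extensions

**Predictors that are not embeddings.** In the realizable case, the factor $\log k$ disappears if the learner may output a vote among embeddings. We adapt the bagging approach of Montasser (2026) and Hanneke and Shaeiri (2026).

**Proposition 5.1.** *In the realizable case, a learner that may output any predictor of the positive reaches error $\epsilon\le 1/2$ with probability at least $3/4$ from $O(\frac{nd}\epsilon\log\frac1\epsilon)$ samples, for every $k$.*

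*Proof.* Fix a rule that assigns to each realizable set $T$ of samples a tie-free embedding $f_T$ satisfying them. Given $m\ge nd$ samples, say that $y$ *beats* $z$ at $x$ if $f_T$ satisfies $(x,y^+,z^-)$ for more than half of the $2^m$ subsamples $T$. Predict the candidate that beats all the others, if there is one.

Take $m+1$ samples. Call index $i$ *bad* if the predictor trained on the other samples errs on sample $i$, and let $b$ be the number of bad indices. For each bad $i$, fix a negative $z_i$ such that $f_T$ violates $(x_i,y_i^+,z_i^-)$ for at least half of the subsamples $T\not\ni i$.

For a uniform $T\subseteq[m+1]$, let $F(T)$ be the set of bad indices whose chosen triplet $f_T$ violates. Then $\mathbb E|F(T)|\ge b/4$. The set $F(T)$ is disjoint from $T$, so it equals a given set $F$ with probability at most $2^{-|F|}$. By Fact A.1 it takes at most $\Pi=(8e(m+1)/(nd))^{nd}$ values.

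Hence $\mathbb E\,2^{|F(T)|}\le\Pi$, and Jensen's inequality gives $b\le4\log_2\Pi$. By exchangeability, the expected error is at most $4\log_2\Pi/(m+1)$. Markov's inequality finishes the proof. ∎

For constant $\epsilon$ in the range of Theorem 1.1, predicting the positive thus takes $\Theta(nd)$ samples. Finding an embedding in $\mathbb R^d$ that predicts it equally well takes $\Theta(nd\log k)$.

## 6 Conclusion

The factor $\log(k+1)$ in the Euclidean upper bounds of Alon et al. is necessary, in both the realizable and the agnostic case. For each fixed $d\ge2$, the sample complexity is now determined up to a constant factor as a function of $n$, $k\le n/2$ and $\epsilon\le\epsilon_0$.

Our threshold $B_d$ is at least exponential in $d$, so the regime where $k$ and $n$ are polynomial in $d$ remains open. The proof also does not cover $d=1$, other $\ell_p$ distances, or cosine similarity.

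Finally, the lower bound uses the fact that the output dimension equals the target dimension. In $\mathbb R^{d+1}$ our instances can be solved with no samples, by placing every hidden item at $\sqrt{h'}\,e_{d+1}$. It would be interesting to know whether a few extra output dimensions remove the factor $\log k$ for all distributions.

## A Missing Proof from Section 2

**Fact A.1 (Warren, 1968).** *For $m\ge D\ge2$, any $m$ real polynomials of degree at most two in $D$ variables attain at most $(8em/D)^D$ sign vectors with no zero entry. In particular, tie-free embeddings label any $m\ge nd$ triplets in at most $(8em/(nd))^{nd}$ ways.*

*Proof of Theorem 2.3.* Let $\Pi(m)$ be the largest number of satisfied/violated patterns that tie-free embeddings induce on $m$ tuples. Each tuple is a conjunction of $k$ triplets, and there are at most $n^3$ triplets in all. So for $m\ge nd$,
$$\Pi(m)\le\Big(\frac{8e\min(mk,n^3)}{nd}\Big)^{nd}.$$

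In the realizable case, the probability that some tie-free embedding with error above $\epsilon$ satisfies $m\ge8/\epsilon$ samples is at most $2\Pi(2m)2^{-\epsilon m/2}$ (Blumer et al., 1989). This is below $1/4$ for some $m=O(\frac{nd}\epsilon\log\min(\frac k\epsilon,n))$.

In the agnostic case, $2^m\le\Pi(m)$ forces $m=O(nd\log(k+1))$, which bounds the VC dimension of the violation indicators. When this dimension is at most $v\geq 1$, empirical risk minimization has excess error at most $\epsilon$ with probability at least $3/4$ after $O(v/\epsilon^2)$ samples (Anthony and Bartlett, 1999). ∎
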